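\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,titlesec,hyperref}
\usepackage[margin=3cm]{geometry}
\titleformat{\subsection}[runin]{\normalfont\itshape}{\thesubsection\hspace{8pt}}{3pt}{}[.]

\newcommand\RR{\mathbb{R}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\EE{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\Law{\mathcal{L}}
\newcommand\ind{\mathbf{1}}
\newcommand\Z{\mathcal{Z}}
\newcommand\E{\mathcal{E}}
\newcommand\av[1]{\left\langle #1\right\rangle_T}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Order and chaos in Elo rating systems\\ beyond the stability threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

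\begin{abstract}
The Elo system updates the ratings of $N$ players by amounts proportional to a factor $K$. Its convergence theory rests on the fact that two rating lists fed with the same games cannot move apart when $KL\le1$, where $L$ is the maximal slope of the function that predicts the score. We study the process beyond this threshold. For the logistic function, and every other prediction function with log-concave derivative, we prove that large leagues are chaotic as soon as $KL\ge5$. Initial errors as small as $e^{-c\sqrt N}$ grow to order one for a positive fraction of the players, and rounding errors of that size keep two lists apart forever. This holds for arbitrary scores, including win/loss scores. If the scores have bounded densities and $K$ is large, the lists fail to merge even without rounding. In contrast, two players with win/loss scores converge to equilibrium exponentially fast for every $K$, because each game contracts an explicit periodic metric. Finally, the value $KL=1$ is sharp in two senses. The total influence of one rating on the league starts to grow exactly there, and for general prediction functions the process can have infinitely many stationary distributions with $KL$ arbitrarily close to $1$.
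\end{abstract}

\section{Introduction}

\subsection{Elo rating and its stability threshold}

The Elo system \cite{elo} keeps one number for each of the $N$ players of a league and corrects two of these numbers after every game. If player $i$ obtains the score $S\in[-1,1]$ against player $j$, then
\begin{equation}\label{eq:rule}
x^i\leftarrow x^i+K\{S-b(x^i-x^j)\},\qquad
x^j\leftarrow x^j-K\{S-b(x^i-x^j)\}.
\end{equation}
Here $K>0$ is the \emph{$K$-factor}, and $b:\RR\to(-1,1)$ is an odd increasing function that predicts the score. We write $L$ for its Lipschitz constant. The usual choice is the logistic function $b(u)=\tanh(Lu)$. With uniformly chosen pairs and random scores, the ratings form a Markov chain $(X_t)$, the \emph{Elo process}.

Updating two lists $x$ and $y$ with the same games gives the \emph{natural coupling}. A game between $i$ and $j$ acts on the difference $\Delta=x-y$ by
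\begin{equation}\label{eq:diff}
(\Delta^i,\Delta^j)\leftarrow\big((1-\alpha)\Delta^i+\alpha\Delta^j,\ \alpha\Delta^i+(1-\alpha)\Delta^j\big),
\end{equation}
where $\alpha\in[0,KL]$ is $K$ times a difference quotient of $b$. For $KL\le1$ this is an average, so errors never grow. We call $KL=1$ the \emph{stability threshold}. Rule \eqref{eq:rule} is a stochastic gradient step for a convex loss with $2L$-Lipschitz gradient, and the threshold is the usual one for such a step to be non-expansive \cite{hrs}. In chess units it corresponds to about $695$ points at stake. This is far more than in a single game, but a match of $n$ games rated at once is one update with factor $nK$. The FIDE regulations cap the corresponding product at $700$ per rating period \cite{fide}.

It is not evident what should happen above the threshold. A game amplifies errors only if the two ratings are nearly equal, while a large $K$ scatters the ratings. Other games reduce errors, and those with $\alpha=1/2$ erase one direction altogether. We show that the outcome of this competition depends on the size of the league.

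\subsection{Earlier work, main results, and methods}

Existence of a unique stationary distribution $\pi$, and convergence to it, were proved by Avdeev \cite{avdeev} for two players and by Aldous \cite{aldous} for any $N$. Olesker-Taylor and Zanetti \cite{otz} obtained rates for a version with capped ratings. Our starting point is the article of Cortez and Tossounian \cite{ct}. They prove for the original process that the natural coupling merges almost surely and that $\Law(X_t)\to\pi$ exponentially fast in the Wasserstein distance $W_2$. They also ask which properties of the process persist as $N\to\infty$ with $K$ fixed. All these works stay below the threshold. Recently Nozawa \cite{nozawa} constructed stationary distributions for every $K$ in a model with rating-based pairing, with uniqueness again under the condition $KL\le1$.

The closest results above the threshold concern deterministic maps. For two players and logistic $b$, replace the score by its mean. Up to a change of variable this gives the map studied by Chotibut, Falniowski, Misiurewicz and Piliouras \cite{cfmp}, who prove Li--Yorke chaos for unequal skills and large $K$. Meng, Orvieto, Cao and De Sa \cite{meng} construct stable cycles of full-batch gradient descent for logistic regression. We know of no earlier result on merging or uniqueness for the Elo process with $KL>1$.

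To compare two lists in $\RR^N$ we use the pseudometric
\[
d(x,y)=\frac1{N(N-1)}\sum_{i\ne j}\min\big\{1,\,|(x^i-x^j)-(y^i-y^j)|\big\}\ \le\ \frac2N|x-y|_1 .
\]
Here $|\cdot|_1$ is the $1$-norm, and $\Vert\cdot\Vert$ will be the Euclidean norm. A \emph{round} consists of $N$ games, and
\[
\av{F_t}=\frac1{NT}\sum_{t=0}^{NT-1}F_t
\]
is the average of a sequence over $T$ rounds. Hypotheses \ref{H:b}--\ref{H:lc} are stated in Section \ref{sec:ass}. They hold for the logistic and Gaussian prediction functions with any scores of the correct mean. Our main result is the following.

\begin{theorem}[chaos in large leagues]\label{thm:chaos}
Assume \ref{H:b}--\ref{H:lc} and $KL\ge5$, and let $R>0$. There are $c,C>0$, depending only on $b$, $K$ and $R$, such that the following holds for all $N\ge C$, all true skills $\rho\in[-R,R]^N$, all $x\in[-R,R]^N$ and all $\varepsilon\in(0,1/2]$. Let $X_0,Y_0$ be independent and uniform on $x+[-\varepsilon,\varepsilon]^N$, and update both lists with the same games.
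\begin{enumerate}[label=(\roman*)]
\item For every integer $T$ with $C\log(1/\varepsilon)\le T\le c\sqrt N$,
\begin{equation}\label{eq:chaos}
\av{\EE[d(X_t,Y_t)]}\ge c.
\end{equation}
\item Suppose that $\varepsilon\ge e^{-c\sqrt N}$ and that every updated rating, in either list, receives an independent rounding error, uniform on $[-\varepsilon,\varepsilon]$. Then \eqref{eq:chaos} holds for every integer $T\ge C\log(1/\varepsilon)$.
\end{enumerate}
\end{theorem}

For $KL\le1$, the lists in (i) satisfy $d(X_t,Y_t)\le4\varepsilon$ at all times. Large leagues therefore undergo a transition between $KL=1$ and $KL=5$, whatever the skills and the scores. Past it, the complete record of games together with order $\sqrt N$ digits of each initial rating does not determine the later ratings, even approximately. Part (i) involves no added noise after time $0$. For continuous scores we can also remove its time limit.

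\begin{theorem}[the natural coupling does not merge]\label{thm:density}
Assume \ref{H:b}--\ref{H:lc}, and suppose that all scores have densities bounded by $M$. There is $K_0=K_0(b,R,M)$ such that for each $K\ge K_0$ there are $c,C>0$ with the following property. For $N\ge C$, $\rho,x\in[-R,R]^N$ and any $\varepsilon\in(0,1/2]$, the natural coupling started as in Theorem \ref{thm:chaos} satisfies
\[
\liminf_{T\to\infty}\av{\EE[d(X_t,Y_t)]}\ge c .
\]
In particular, $d(X_t,Y_t)$ does not converge to $0$ almost surely.
\end{theorem}

So the almost-sure convergence theorem of \cite{ct} is false for large $K$, even for logistic $b$. A weaker instability appears exactly at the threshold. The total influence of one initial rating on the league equals $1$ when $KL\le1$, and reaches a power of $N$ for every $KL>1$; see Theorem \ref{thm:influence}.

For win/loss scores, chaos is a collective effect. Two players never exhibit it, although their averaged dynamics does \cite{cfmp}. Let $\Z_N$ be the subspace of lists with sum zero.

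\begin{theorem}[two players converge for every $K$]\label{thm:two}
Assume \ref{H:b}--\ref{H:lc}, with $N=2$, scores in $\{-1,1\}$ and any $K>0$. Along every sequence of results, the natural coupling on $\Z_2$ satisfies
\[
\Vert X_t-Y_t\Vert\le\max\{1,2KL\}\,\Vert X_0-Y_0\Vert .
\]
Moreover, $\Vert X_t-Y_t\Vert\to0$ almost surely. There is a unique stationary distribution $\pi$ on $\Z_2$, and for every $\theta>0$ there are $C>0$ and $\kappa\in(0,1)$ such that
\[
W_2^2(\Law(X_t),\pi)\le C(1-\kappa)^t\,\EE\big[e^{\theta\Vert X_0\Vert}\big].
\]
\end{theorem}

Our last result shows that, in the general setting of \cite{ct}, the constant $1$ cannot be increased even for uniqueness.

\begin{theorem}[non-uniqueness just above the threshold]\label{thm:many}
For every $\varepsilon>0$ there is an Elo process with $N=2$, $\rho=0$ and $KL<1+\varepsilon$ that has infinitely many mutually singular, purely atomic stationary distributions on $\Z_2$. It satisfies \ref{H:b} and \ref{H:S}, and its score takes finitely many values, including $\pm1$.
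\end{theorem}

We prove Theorem \ref{thm:chaos} by conditioning on the games and following the entropy of the ratings of about $\sqrt N$ players. The entropy of the whole list is hard to control, because games with $\alpha\approx1/2$ can destroy an arbitrary amount of it. A small group rarely contains both participants of a game. When it contains one, that player inherits the uncertainty of one of the two old ratings, multiplied by $\max\{\alpha,1-\alpha\}$. We show that for $KL\ge5$ the logarithm of this factor has a positive average over all pairs, for \emph{every} list of ratings. The entropy so created must be lost again, and this can only happen if the uncertainty is macroscopic.

Three known ideas enter. The loss of entropy under a non-invertible map is Ruelle's folding entropy \cite{ruelle}. The approximate independence of two ratings given a few others is the pinning lemma of Montanari \cite{montanari} and Raghavendra and Tan \cite{rt}. The comparison of close and distant pairs is a relative of the 123 theorem of Alon and Yuster \cite{ay}.

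\subsection{Assumptions and definitions}\label{sec:ass}

We use the following hypotheses.
\begin{enumerate}[label=(H\arabic*)]
\item\label{H:b} The function $b$ is an odd increasing bijection from $\RR$ to $(-1,1)$. It is Lipschitz with best constant $L$, and its inverse is locally Lipschitz.
\item\label{H:S} The score $S^{ij}=-S^{ji}$ of $i$ against $j$ lies in $[-1,1]$ and has mean $b(\rho^i-\rho^j)$, where $\rho\in\RR^N$ is the vector of true skills.
\item\label{H:lc} The function $b$ is $C^1$, and $b'$ is positive and log-concave.
\end{enumerate}

Some comments on these hypotheses:
\begin{itemize}
\item The first two are the conditions of \cite{ct} on $b$ and on the mean scores, with $b(\pm\infty)=\pm1$ made explicit. The example in Theorem \ref{thm:many} meets all assumptions of \cite{ct} except $KL<1$.
\item Under \ref{H:lc}, the function $b'$ is even and non-increasing on $[0,\infty)$, with $b'(0)=L$ and $b'(\infty)=0$.
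\item Adding a constant to a list commutes with \eqref{eq:rule} and does not affect $d$. The lists in Theorems \ref{thm:chaos} and \ref{thm:density} may therefore be projected onto $\Z_N$.
\end{itemize}

\begin{definition}\label{def:process}
The \emph{games} $(I_t,J_t,S_t)_{t\ge0}$ are i.i.d. The pair $(I_t,J_t)$ is uniform among ordered pairs of distinct players, and given $(I_t,J_t)=(i,j)$ the score $S_t$ has the law of $S^{ij}$. The Elo process applies \eqref{eq:rule} with game $t$ to pass from $X_t$ to $X_{t+1}$.

For $0\le\delta\le\varepsilon\le1/2$, the \emph{perturbed process} $(Z_t)$ starts from a uniform point of $x+[-\varepsilon,\varepsilon]^N$. After each update, independent errors, uniform on $[-\delta,\delta]$, are added to the two new ratings. Initial conditions and errors are always independent of the games.
\end{definition}

\subsection{Plan of the paper}

Section \ref{sec:large} contains the estimates on the Elo process with a large $K$-factor, and Section \ref{sec:chaos} the entropy argument. Sections \ref{sec:two} and \ref{sec:many} treat two players. Open questions are collected in Section \ref{sec:end}. The results depend on one another as follows:
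\begin{itemize}
\item A positive fraction of games are between close ratings (Lemma \ref{lem:close}). This already gives Theorem \ref{thm:influence}.
\item For $KL\ge5$ these games outweigh all the others (Lemma \ref{lem:expand}).
\item An entropy inequality for one game (Lemma \ref{lem:game}) turns this into Proposition \ref{prop:main} and Theorem \ref{thm:chaos}. A variant gives Theorem \ref{thm:density}.
\item Theorems \ref{thm:two} and \ref{thm:many} can be read independently of the above.
\end{itemize}

\section{The Elo process with a large \texorpdfstring{$K$}{K}-factor}\label{sec:large}

In this section and the next we assume \ref{H:b}--\ref{H:lc} and $\rho,x\in[-R,R]^N$. We write
\[
a(u)=Kb'(u),\qquad D_t=Z_t^{I_t}-Z_t^{J_t}.
\]
The case $\delta=0$ is the Elo process itself. Let $\tau(u)=\max\{0,1-|u|\}$. For $z\in\RR^N$ and $\ell>0$, the following quantity counts pairs at distance less than $\ell$:
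\[
Q_\ell(z)=\frac1{N^2}\sum_{i,j=1}^N\tau\Big(\frac{z^i-z^j}\ell\Big).
\]

\begin{lemma}\label{lem:shift}
For all $z\in\RR^N$, $\ell>0$ and $m\in\ZZ$,
\[
\frac1{N^2}\sum_{i,j=1}^N\tau\Big(\frac{z^i-z^j}\ell-m\Big)\le Q_\ell(z).
\]
\end{lemma}

\begin{proof}
Let $n(y)$ be the fraction of coordinates of $z$ in $[y,y+\ell]$. The left side equals $\ell^{-1}\int n(y+m\ell)n(y)\,dy$. By Cauchy--Schwarz it is largest at $m=0$.
\end{proof}

\begin{lemma}[close pairs]\label{lem:close}
There are $C_0,c_0>0$, depending only on $b$ and $R$, such that for all $T\ge1$ the perturbed process satisfies $\av{\EE|D_t|}\le C_0(K+K^{-1})$. If $KL\ge1$, then also
\[
\av{\EE[Q_\ell(Z_t)]}\ge c_0\,\ell/K\qquad\text{for }0<\ell\le2K.
\]
\end{lemma}

\begin{proof}
Put $\eta=b(2R+1)-b(2R)>0$. Considering $|u|\ge2R+1$ and $|u|<2R+1$ separately, we find
\[
u\{b(\rho^i-\rho^j)-b(u)\}\le-\eta|u|+2R+1.
\]
The errors are centered, so expanding the square gives
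\[
\EE\Vert Z_{t+1}\Vert^2-\EE\Vert Z_t\Vert^2\le2K\big(-\eta\,\EE|D_t|+2R+1\big)+8K^2+1.
\]
Sum over $t<NT$ and use $\Vert Z_0\Vert^2\le N(R+1)^2$ to obtain the first bound.

If $K\ge1/L$, Markov's inequality now gives $\av{\PP(|D_t|\le C'K)}\ge1/2$, with $C'=C'(b,R)$. We have $\sum_m\tau(u/\ell-m)=1$, and for $|u|\le C'K$ only the indices $|m|\le C'K/\ell+1$ contribute. By Lemma \ref{lem:shift}, the fraction of all $N^2$ pairs with $|z^i-z^j|\le C'K$ is at most $(2C'K/\ell+3)Q_\ell(z)$. The fraction among distinct pairs is no larger, and the second bound follows.
\end{proof}

We can already locate the first instability. For the Elo process with $X_0=x$, define the mean \emph{total influence} of an initial rating by
\[
\mathcal I_t=\frac1N\sum_{i,j=1}^N\Big|\frac{\partial X_t^j}{\partial x^i}\Big|.
\]

\begin{theorem}[sharp threshold for the total influence]\label{thm:influence}
If $KL\le1$, then $\mathcal I_t=1$ for all $t$. If $KL>1$, there is $c=c(b,K,R)>0$ such that, for all large $N$ and all integers $1\le T\le\frac17\log N$,
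\[
\EE[\mathcal I_{NT}]\ge c\,e^{cT}.
\]
\end{theorem}

\begin{proof}
The Jacobian matrix of $x\mapsto X_t$ is the product of the maps \eqref{eq:diff} with $\alpha_s=a(D_s)$, $s<t$. For $KL\le1$ it is doubly stochastic, which proves the first claim.

For $KL>1$ we use the spine method from branching processes. Put a marker on a uniformly chosen player. Whenever its holder plays, at time $s$ say, pass it to the opponent with probability $\alpha_s/(\alpha_s+|1-\alpha_s|)$. Let $W$ be the product of $\alpha_s+|1-\alpha_s|=\max\{1,2\alpha_s-1\}$ over the games $s<NT$ involving the holder. The transition matrices of the marker are symmetric, so given the games its position is always uniform. Choose $\ell\in(0,2K]$ with $a(\ell)>1$. For large $N$, Lemma \ref{lem:close} gives
\[
\EE[\log W]=2T\av{\EE\log\max\{1,2a(D_t)-1\}}\ge2T\log(2a(\ell)-1)\Big(\frac{c_0\ell}K-\frac1N\Big)\ge c'T.
\]
The number of games involving the holder is binomial with parameters $NT$ and $2/N$, so $\EE[(\log W)^2]\le CT^2$. By the Paley--Zygmund inequality, $\PP(W\ge e^{c'T/2})\ge c''>0$.

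Call the initial holder \emph{reached}, and likewise anyone who plays a reached player. Their number $n_t$ increases by one with probability at most $2n_t/N$. Hence $\EE[n_t^2]\le(1+6/N)^t$. Let $G$ be the event that no game before time $NT$ is between two players already reached. Then
\[
\PP(G^c)\le\sum_{t<NT}\EE[n_t^2]/N^2\le Te^{6T}/N\le c''/2
\]
for large $N$. On $G$, at most one path of the marker leads from the initial holder $i$ to each player $j$. There is then no cancellation in the matrix product, and $\sum_j|\partial X^j_{NT}/\partial x^i|$ equals the conditional mean of $W$ given $i$ and the games. Therefore $\EE[\mathcal I_{NT}]\ge\EE[W\ind_G]\ge(c''/2)e^{c'T/2}$.
\end{proof}

A large total influence may still be spread thinly over many players. The growth of individual errors is governed by
\[
\psi(u)=\log\max\{a(u),1-a(u)\}.
\]
When $KL>1/2$, let $r>0$ be the unique point with $a(r)=1/2$. Since $1>b(r)\ge rb'(r)$, we have $r<2K$. The next estimate requires no information on the distribution of the ratings.

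\begin{lemma}[expansion on average]\label{lem:expand}
Let $KL\ge5$ and $\lambda=\frac1{10}+\log(KL/5)$. For every $z\in\RR^N$,
\[
\frac1{N^2}\sum_{i,j=1}^N\psi(z^i-z^j)\ge\lambda\,Q_r(z).
\]
Consequently, the perturbed process satisfies
\begin{equation}\label{eq:Epsi}
\av{\EE[\psi(D_t)]}\ge\frac{c_0\lambda r}K-\frac{\log(KL)}{N-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $a_*(u)=KL\,(2KL)^{-|u|/r}$, which agrees with $a$ at $0$ and $\pm r$. By log-concavity, $a\ge a_*$ on $[-r,r]$ and $a\le a_*$ elsewhere. Hence $\psi\ge\varphi$, where $\varphi=\log a_*$ on $[-r,r]$ and $\varphi=\log(1-a_*)$ elsewhere. The function $\varphi$ is even and continuous, affine on $[0,r]$ and concave on $[r,\infty)$. It thus lies above its linear interpolation at the points of $r\ZZ$:
\[
\psi(u)\ge\sum_{m\in\ZZ}\varphi(mr)\,\tau(u/r-m).
\]
All coefficients with $m\ne0$ are negative. By Lemma \ref{lem:shift}, the average of $\psi(z^i-z^j)$ is at least $Q_r(z)$ times
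\[
\sum_{m\in\ZZ}\varphi(mr)=\log\frac{KL}4+2\sum_{m\ge1}\log\Big(1-\frac{(2KL)^{-m}}2\Big)\ge\log\frac{KL}4-\frac{20}{19}\sum_{m\ge1}10^{-m}\ge\lambda.
\]
We used $-\log(1-y)\le\frac{20}{19}y$ for $0\le y\le\frac1{20}$, and $\log\frac54-\frac{20}{171}>\frac1{10}$. To get \eqref{eq:Epsi}, remove the $N$ diagonal terms, each equal to $\log(KL)$, and apply Lemma \ref{lem:close}.
\end{proof}

\section{Chaos in large leagues}\label{sec:chaos}

Throughout this section $KL\ge5$. We write $h$ for differential entropy, $H$ for Shannon entropy and $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information. We use their basic properties \cite{cover}: the chain rule and the change of variables formula hold; conditioning does not increase entropy; conditioning on a discrete variable $B$ lowers it by at most $H(B)$; and adding independent noise does not lower it.

For $\theta\ge r$, let $B_\theta(u)\in\{-,0,+\}$ record which of $(-\infty,-\theta)$, $[-\theta,\theta]$, $(\theta,\infty)$ contains $u$. Put
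\[
\psi_\theta(u)=\begin{cases}\log a(u),&|u|\le\theta,\\ \log(1-a(u)),&|u|>\theta.\end{cases}
\]
Then $\psi_r=\psi$, and $\psi_\theta\to\psi$ uniformly as $\theta\downarrow r$.

\begin{lemma}[entropy produced by one game]\label{lem:game}
Let $(U,V,W)\in\RR\times\RR\times\RR^k$ have a bounded density with compact support. Let $(U',V')$ result from $(U,V)$ by \eqref{eq:rule} with a fixed score. For $\theta\ge r$ and $B=B_\theta(U-V)$,
\begin{multline*}
h(U',W)+h(V',W)-h(U,W)-h(V,W)\\
\ge2\big(\EE[\psi_\theta(U-V)]-H(B)-I(U;V\mid W)\big).
\end{multline*}
\end{lemma}

\begin{proof}
First work under the conditional law given $B=+$, or given $B=-$. For fixed $V$, the map $U\mapsto U'$ is increasing on the relevant half-line, with derivative $1-a(U-V)\ge1/2$. Thus
\[
h(U'\mid W)\ge h(U'\mid V,W)=h(U\mid V,W)+\EE[\psi_\theta(U-V)].
\]
Given $B=0$, we fix $U$ instead. The map $V\mapsto U'$ is increasing with derivative $a(U-V)\ge a(\theta)$, so
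\[
h(U'\mid W)\ge h(U'\mid U,W)=h(V\mid U,W)+\EE[\psi_\theta(U-V)].
\]
In each case the symmetric bound holds for $V'$. All these entropies are finite, because the densities involved are bounded and compactly supported. Adding the bounds and averaging over $B$ gives
\begin{align*}
h(U'\mid W)+h(V'\mid W)&\ge h(U\mid V,W,B)+h(V\mid U,W,B)+2\EE[\psi_\theta(U-V)]\\
&\ge h(U\mid V,W)+h(V\mid U,W)-2H(B)+2\EE[\psi_\theta(U-V)].
\end{align*}
Finally, $h(U\mid V,W)=h(U\mid W)-I(U;V\mid W)$, and likewise for $V$.
\end{proof}

The loss $H(B)$ can be detected by comparing two copies. Let $B,B'$ be i.i.d.\ with probabilities $p_-,p_0,p_+$. The inequality $\log(1/p)\le p^{-1/2}-p^{1/2}$ and Cauchy--Schwarz give
\begin{equation}\label{eq:HB}
H(B)\le\sum_{\beta}\sqrt{p_\beta(1-p_\beta)}\le\sqrt{3\,\PP(B\ne B')}.
\end{equation}

We now come to the central estimate.

\begin{proposition}\label{prop:main}
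There are $c_1,C_1>0$, depending only on $b,K,R$, with the following property. Let $0<\delta\le\varepsilon\le1/2$, and let $Z,Z'$ be perturbed processes with the same games, independent initial conditions and independent errors. For $N\ge C_1$ and $T\ge1$,
\[
\av{\EE[d(Z_t,Z_t')]}^{1/2}\ge c_1-C_1\Big(\frac{\log(1/\delta)}{\sqrt N}+\frac{\log(T/\varepsilon)}T\Big).
\]
\end{proposition}

\begin{proof}
All entropies are computed under the conditional law given the games, and $\EE$ then averages over the games. The conditional law of $Z_t$ depends only on the games before time $t$.

\emph{Step 1: a priori bounds.} Consider the last error received by each player up to time $t$, or the initial error if that player has not played. These $N$ errors have not entered any update. So, given the games, $Z_t$ is the sum of the vector they form and an independent bounded vector. In particular $Z_t$ has a bounded density with compact support, and each coordinate has entropy at least $\log(2\delta)$ given all the others.

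Let $f_t(k)$ be the mean of $h(Z_t^A)$ over the games and over all sets $A$ of $k$ players, with $f_t(0)=0$. Put $g_t(k)=f_t(k+1)-f_t(k)$. This is the mean of $h(Z_t^i\mid Z_t^A)$ over $|A|=k$ and $i\notin A$. Likewise, $g_t(k)-g_t(k+1)$ is the mean of $I(Z_t^i;Z_t^j\mid Z_t^A)$ over $|A|=k$ and distinct $i,j\notin A$. Hence
\[
g_t(0)\ge g_t(1)\ge\dots\ge g_t(N-1)\ge\log(2\delta).
\]
Set $\Lambda_t=g_t(1)-\log(2\delta)$. Comparison with the density $\frac12e^{-|u|}$ bounds the entropy of a real variable by $\log2$ plus its first absolute moment. Since $h(Z_t^i\mid Z_t^j)\le h(Z_t^i-Z_t^j)$, we get $g_t(1)\le\log2+\EE|D_t|$. Lemma \ref{lem:close} then yields
\begin{equation}\label{eq:Lambda}
\av{\Lambda_t}\le C\log(1/\delta).
\end{equation}
The rating of a player who has played $n$ games lies in an interval of length $1+(4K+1)n$. At time $NT$ the mean of $n$ is $2T$. By subadditivity, Jensen's inequality and $f_0(k)=k\log(2\varepsilon)$,
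\begin{equation}\label{eq:boundary}
f_{NT}(k)-f_0(k)\le Ck\log(T/\varepsilon).
\end{equation}

\emph{Step 2: one game.} Fix $\theta\ge r$ and $3\le k\le N/2$. Let $A$ be a uniform set of $k$ players, independent of everything else. Put
\[
p=\frac{k(N-k)}{N(N-1)}\ge\frac k{2N},\qquad
\Gamma_t(\theta)=\EE[\psi_\theta(D_t)]-\EE[H(B_\theta(D_t))].
\]
We split $f_{t+1}(k)-f_t(k)$ into three cases, using that $(I_t,J_t)$ is uniform and independent of the earlier games.
\begin{itemize}
\item If $A$ contains neither $I_t$ nor $J_t$, its entropy is unchanged.
\item The events that $A$ contains only $I_t$, or only $J_t$, each have probability $p$. In both, the rest of $A$ is a uniform set of $k-1$ other players. Apply Lemma \ref{lem:game} with $W$ the ratings of those players. The new errors do not lower the entropy, so the two events together contribute at least
\[
2p\big(\Gamma_t(\theta)-g_t(k-1)+g_t(k)\big).
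\]
\item The set $A$ contains both players with probability $p(k-1)/(N-k)\le2pk/N$. Given the other $k-2$ ratings, the entropy of the pair has mean $g_t(k-2)+g_t(k-1)\le2g_t(1)$ before the game. Afterwards it is at least $2\log(2\delta)$. This case contributes at least $-4pk\Lambda_t/N$.
\end{itemize}
Sum over $t<NT$, use \eqref{eq:boundary}, and divide by $2pNT\ge kT$. This gives
\[
\av{\Gamma_t(\theta)}\le\av{g_t(k-1)-g_t(k)}+\frac{2k}N\av{\Lambda_t}+\frac{C\log(T/\varepsilon)}T.
\]

\emph{Step 3: pinning.} Average over $k=3,\dots,m+2$, where $m=\lceil\sqrt N\rceil$. The first term on the right telescopes, and $g_t(2)-g_t(m+2)\le\Lambda_t$. By \eqref{eq:Lambda},
\begin{equation}\label{eq:Gamma}
\av{\Gamma_t(\theta)}\le C\Big(\frac{\log(1/\delta)}{\sqrt N}+\frac{\log(T/\varepsilon)}T\Big),
\end{equation}
with $C$ independent of $\theta$.

\emph{Step 4: from entropy to distance.} By \eqref{eq:Epsi}, there are $c>0$ and $\sigma\in(0,1]$, depending only on $b,K,R$, such that $\av{\EE[\psi_\theta(D_t)]}\ge c$ for all $\theta\in[r,r+\sigma]$ and all large $N$. If $B_\theta(u)\ne B_\theta(u')$, then $\theta$ or $-\theta$ lies between $u$ and $u'$. Such $\theta$ form a subset of $[r,r+\sigma]$ of measure at most $\min\{1,|u-u'|\}$. Given the games, $Z_t$ and $Z_t'$ are i.i.d. So \eqref{eq:HB} and Jensen's inequality give
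\[
\frac1\sigma\int_r^{r+\sigma}\av{\EE[H(B_\theta(D_t))]}d\theta\le\Big(\frac3\sigma\av{\EE[d(Z_t,Z'_t)]}\Big)^{1/2}.
\]
Averaging \eqref{eq:Gamma} over $\theta\in[r,r+\sigma]$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chaos}]
If $T\ge C\log(1/\varepsilon)$ with $C$ large, then $T\ge C\log2$, and $\log(T/\varepsilon)/T$ is as small as we wish. Part (ii) follows from Proposition \ref{prop:main} with $\delta=\varepsilon$.

For (i), we introduce rounding errors too small to matter before time $NT$. Take $\delta=e^{-6KLT}\le\varepsilon$, and start the perturbed processes from $Z_0=X_0$ and $Z'_0=Y_0$. If $T\le c\sqrt N$ with $c$ small, Proposition \ref{prop:main} gives $\av{\EE[d(Z_t,Z_t')]}\ge c_1^2/4$. The map \eqref{eq:diff} multiplies $|\Delta^i|+|\Delta^j|$ by at most $2KL$, and a given player takes part in a game with probability $2/N$. Therefore
\[
\EE|Z_{t+1}-X_{t+1}|_1\le\Big(1+\frac{4KL}N\Big)\EE|Z_t-X_t|_1+\delta .
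\]
For $t\le NT$ this yields
\[
\EE[d(Z_t,X_t)]\le2\delta Te^{4KLT}=2Te^{-2KLT}\le c_1^2/16,
\]
provided $C$ is large. The same holds for $Z'_t$ and $Y_t$. By the triangle inequality, $\av{\EE[d(X_t,Y_t)]}\ge c_1^2/8$.
\end{proof}

\begin{remark}
Part (ii) does not come from a mere accumulation of rounding errors. The map \eqref{eq:diff} changes $\Vert\Delta\Vert^2$ by $-2\alpha(1-\alpha)(\Delta^i-\Delta^j)^2$, and the errors add $4\varepsilon^2/3$ on average. For $KL<1$, summing over time shows that the predictions of the two lists differ by $O(\varepsilon)$ in time-averaged root mean square. With the first bound of Lemma \ref{lem:close}, this makes the left side of \eqref{eq:chaos} tend to $0$ with $\varepsilon$, uniformly in $N$ and $T$.
\end{remark}

When the scores have densities, games with $a(D_t)\approx1/2$ can be controlled directly. We may then use the entropy of the whole list.

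\begin{proof}[Proof of Theorem \ref{thm:density}]
Here $\delta=0$ and $Z_t=X_t$. The symbol $o(1)$ refers to $T\to\infty$, with all other parameters fixed.

Condition on the sequence of pairs. If $I_t$ or $J_t$ has played before time $t$, let $s$ be the last such game. Then $D_t$ is $\pm KS_s$ or $\pm2KS_s$ plus a variable independent of $S_s$. Otherwise $D_t$ is a difference of two initial ratings. The unconditional density of $D_t$ is therefore bounded by
\begin{equation}\label{eq:dens}
\frac MK+\frac{(1-2/N)^t}{2\varepsilon}.
\end{equation}

The logarithm of the absolute Jacobian determinant of game $t$ is $\chi(D_t)$, where $\chi=\log|1-2a|$. Where $a\ge1$ we have $\chi\ge\psi$. Where $a<1$ we have $\chi=\psi-G(a)$, with
\[
G(\alpha)=\log\frac{\max\{\alpha,1-\alpha\}}{|1-2\alpha|}\ge0,\qquad
C_2:=2\int_0^1G(\alpha)\frac{d\alpha}\alpha<\infty.
\]
The concave function $\log a$ falls from $\log(KL)>1$ to $0$ within $[0,r]$. So its slope has modulus at least $1/r$ on $\{a<1\}$, and a change of variable gives $\int_{\{a<1\}}G(a(u))\,du\le C_2r$. By \eqref{eq:dens}, $\chi(D_t)$ is integrable. Moreover, by \eqref{eq:Epsi},
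\[
\av{\EE[\chi(D_t)]}\ge\frac rK(c_0\lambda-C_2M)-\frac{\log(KL)}{N-1}-o(1)\ge\frac rK-o(1),
\]
once $K$, and then $N$, are large enough. Here we used that $\lambda\to\infty$ with $K$.

A game between $i$ and $j$ preserves $x^i+x^j$ and acts on $x^i-x^j$ with derivative $1-2a$. It is thus a diffeomorphism on the interior of each of the three regions defined by $B_r$. Given the games, it follows by induction that $X_t$ has a density with finite entropy. With $B=B_r(D_t)$,
\[
h(X_{t+1})\ge h(X_{t+1}\mid B)=h(X_t)-H(B)+\EE[\chi(D_t)\mid\text{games}].
\]
Also $h(X_t)\le N\log(1+4Kt)$. Summing over $t$ gives $\av{\EE[H(B_r(D_t))]}\ge r/K-o(1)$.

Write $D_t'=Y_t^{I_t}-Y_t^{J_t}$ and let $\sigma\in(0,1]$. If $B_r(D_t)\ne B_r(D_t')$, then either $D_t$ is within $\sigma$ of $\pm r$, or $|D_t-D_t'|>\sigma$. By \eqref{eq:HB} and \eqref{eq:dens},
\[
\frac{r^2}{3K^2}\le\frac{4\sigma M}K+\frac1\sigma\av{\EE[d(X_t,Y_t)]}+o(1).
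\]
A small choice of $\sigma$ proves the lower bound. The last assertion follows by dominated convergence.
\end{proof}

\section{Convergence for two players}\label{sec:two}

For $N=2$ the process reduces to $D_t=X_t^1-X_t^2$, with $\Vert X_t\Vert=|D_t|/\sqrt2$ on $\Z_2$. From now on $S_t$ denotes the score of player $1$, so that
\[
D_{t+1}=D_t+2K\{S_t-b(D_t)\}.
\]
Let $P$ be the transition operator of this chain.

\begin{lemma}\label{lem:drift}
Assume \ref{H:b} and \ref{H:S}. For all $K,\theta>0$, the function $V(u)=e^{\theta|u|}$ satisfies $PV\le\lambda V+C$ for some $\lambda\in(0,1)$ and $C>0$. In particular, $\sup_t\EE[e^{\theta|D_t|}]<\infty$ for deterministic $D_0$.
\end{lemma}

\begin{proof}
As $u\to\pm\infty$, the ratio $PV(u)/V(u)$ tends to $\EE[e^{2K\theta(\pm S_0-1)}]$. This is less than $1$ because $|\EE S_0|<1$. On compact sets $PV$ is bounded.
\end{proof}

Now assume the hypotheses of Theorem \ref{thm:two}. The two possible updates are
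\[
\E_\pm(u)=u+2K\{\pm1-b(u)\}.
\]
Both have derivative $1-y(u)$, where $y=2Kb'$, and this may be very large in modulus. However, they differ by exactly $4K$, so a $4K$-periodic metric does not distinguish between them. Define
\[
w(u)=\max\big\{1,\ y(\operatorname{dist}(u,4K\ZZ))\big\},\qquad
\gamma(u)=\begin{cases}1-1/y(u),&y(u)\ge1,\\ (1-y(u))e^{y(u)},&y(u)<1.\end{cases}
\]
Then $1\le w\le\max\{1,2KL\}$ and $w\ge y$. The function $\gamma$ is continuous with values in $[0,1)$.

\begin{lemma}[a contracted metric]\label{lem:metric}
For every $K>0$ and $u\in\RR$,
\[
w(\E_\pm(u))\,|\E_\pm'(u)|\le\gamma(u)\,w(u).
\]
\end{lemma}

\begin{proof}
If $2KL\le1$, then $w\equiv1$ and the claim is clear. Otherwise let $r>0$ satisfy $y(r)=1$. The function $w$ is even and $4K$-periodic, and $\E_-(-u)=-\E_+(u)$. So it suffices to treat $\E_+$ and $u\ge0$.

On $[0,r]$ the map $\E_+$ is non-increasing. For $u$ in this interval,
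\[
r\le\E_+(r)\le\E_+(u)\le\E_+(0)=2K.
\]
Hence $w(\E_+(u))=1$, and the left side equals $y(u)-1=\gamma(u)y(u)\le\gamma(u)w(u)$.

Now let $u>r$, and let $-\beta<0$ be the right derivative of $\log b'$ at $r$. By concavity and symmetry, $\log b'$ is $\beta$-Lipschitz on $[-r,r]$. Therefore $\log w$ is $\beta$-Lipschitz on $\RR$. Concavity also gives $b'(v)\le b'(u)e^{-\beta(v-u)}$ for $v\ge u$, and integrating yields $1-b(u)\le b'(u)/\beta$. Thus $0\le\E_+(u)-u\le y(u)/\beta$, which implies $w(\E_+(u))\le e^{y(u)}w(u)$. Multiply by $1-y(u)$ to conclude.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $\Phi_t(u)$ be the value of $D_t$ when $D_0=u$, and put $\bar w=\max\{1,2KL\}$. By Lemma \ref{lem:metric} and the chain rule,
\begin{equation}\label{eq:chain}
|\Phi_t'(u)|\le\bar w\prod_{s<t}\gamma(\Phi_s(u))\le\bar w.
\end{equation}
This proves the first assertion.

For the rate we combine contraction on compact sets with a drift condition, as in \cite{ct}. Apply Lemma \ref{lem:drift} to $V(u)=e^{\theta|u|/2}$, and put $\lambda'=(1+\lambda)/2$. There is a compact interval outside which $PV\le\lambda'V$. Let $\bar\gamma<1$ be the maximum of $\gamma^2$ on it. Choose $\eta\in(0,1]$ with $\bar\gamma(1+\eta C)<1$, and set $G=1+\eta V$. Inside the interval, $\gamma^2PG\le\bar\gamma(1+\eta C)G$. Outside it, $\gamma^2PG\le\frac{1+\eta\lambda'}{1+\eta}G$. Hence $\gamma^2PG\le(1-\kappa)G$ everywhere, for some $\kappa\in(0,1)$.

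By \eqref{eq:chain} and the Markov property, $\EE|\Phi_t'(u)|^2\le\bar w^2(1-\kappa)^tG(u)$. Integrating between $u$ and $v$ and using Cauchy--Schwarz, we get
\begin{equation}\label{eq:twopoint}
\EE|\Phi_t(u)-\Phi_t(v)|^2\le C'(1-\kappa)^te^{\theta(|u|+|v|)/\sqrt2}.
\end{equation}
This is summable in $t$, which gives almost-sure merging and hence at most one stationary distribution. The chain is Feller. By Lemma \ref{lem:drift}, the Ces\`aro averages of its laws from $D_0=0$ have a limit point $\pi$, which is stationary and has all exponential moments. Integrating \eqref{eq:twopoint} against $\Law(D_0)\otimes\pi$ gives the bound on $W_2$.
\end{proof}

\section{Non-uniqueness of the Elo stationary distribution}\label{sec:many}

Take $N=2$, $\rho=0$ and $K=1/2$. Then $D_{t+1}=F(D_t)+S_t$, where $F(u)=u-b(u)$. Our strategy has three parts:
\begin{itemize}
\item Make $F$ piecewise affine with slopes of the form $\pm2^m3^n$. For rational $D_0$, the part of the denominator of $D_t$ prime to $6$ will be conserved.
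\item Use slopes of modulus slightly above $1$ to remove factors $2$ and $3$ from the denominator, on average.
\item Deduce that each value of the conserved quantity carries a stationary distribution.
\end{itemize}
The exchange of real expansion for $p$-adic contraction is familiar from random walks on the rational affine group; see Brofferio \cite{brofferio}.

Let $\Sigma=\{2^m3^n:m,n\in\ZZ\}$, and let $v_p$ be the $p$-adic valuation, for $p\in\{2,3\}$. Since $\log2/\log3$ is irrational, the theorems of Kronecker and Dirichlet give two facts.
\begin{enumerate}[label=(\alph*)]
\item Every open interval in $(0,\infty)$ contains $s,s'\in\Sigma$ with $v_2(s)>0>v_2(s')$.
\item For $\zeta\in(0,1)$ there is $s\in\Sigma\cap(1-\zeta,1)$ with $|v_2(s)|,|v_3(s)|\le C_*/\zeta$, where $C_*$ is absolute.
\end{enumerate}
For piecewise affine $F$, put $\xi_p(u)=v_p(F'(u))$. At a breakpoint we use the piece farther from the origin. In this section $V(u)=\cosh u$.

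\begin{lemma}\label{lem:construct}
Let $\varepsilon\in(0,1/8]$. There are a function $b$ satisfying \ref{H:b} with $L<2+2\varepsilon$, an integer $M$, and constants $\eta,\beta,C>0$ with the following properties. The function $F$ is piecewise affine, with breakpoints in $6^{-M}\ZZ$ and slopes in $\pm\Sigma$. If the score is uniform on $6^{-M}\ZZ\cap[-1,1]$, then for $p\in\{2,3\}$,
\begin{equation}\label{eq:xi}
|\xi_p(u)|\le C(1+u^2),\qquad P\xi_p\ge\eta+\beta(PV-V).
\end{equation}
\end{lemma}

\begin{proof}
We prescribe $F'$ on $[0,\infty)$, set $F(0)=0$, and extend $F$ as an odd function.

Take $s,s'$ as in (a) and $\vartheta\in\ZZ[1/6]\cap(0,1)$. To \emph{mix} these slopes on an interval means to divide it into cells of length $6^{-j}$, and to use $s$ on the first fraction $\vartheta$ of each cell and $s'$ on the rest. The integer $j\ge1$ will be fixed later. The mean valuations $m_p=\vartheta v_p(s)+(1-\vartheta)v_p(s')$ do not depend on it. We can place $m_2$ in any open subinterval of $(-1,1)$, and $m_2\log2+m_3\log3$ lies between $\log s$ and $\log s'$.

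\emph{The core.} On $[0,1/3]$, mix $-s$ and $-s'$, where $s,s'\in(1+\varepsilon,1+2\varepsilon)$. Arrange that $0<m_2<\log(1+\varepsilon)$, which forces $m_3>0$. Put $\mu=\min\{m_2,m_3\}$ and $\eta=\mu/420$. Note that $2/3<b(1/3)<3/4$. Fix an integer $u_0\ge1$ such that
\begin{equation}\label{eq:u0}
16C_*u^2\le\tfrac13\eta e^{-2}V(u)\qquad\text{for }u\ge u_0.
\end{equation}

\emph{The middle.} On $[1/3,u_0]$, mix two slopes below $1$. Take them so close to $1$, and choose $\vartheta$ so, that $b(u_0)\le7/8$ and both mean valuations have modulus at most $\eta/3$.

\emph{The tail.} Given the integer $u_k$, put $\gamma_k=1-b(u_k)$. Choose $s_k$ by (b) with $\zeta=2^{-k-1}\gamma_k$. Let $\ell_k$ be the largest integer with $\ell_k(1-s_k)\le\gamma_k/2$. Use the slope $s_k$ up to $u_{k+1}=u_k+\ell_k$. Then $\ell_k\ge2^k$ and $\gamma_k/2\le\gamma_{k+1}\le3\gamma_k/4$. Hence $b(\infty)=1$, $u_k\ge2^k$ and $\gamma_k\ge2^{-k}/8$. It follows that
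\[
|\xi_p(u)|\le16C_*u^2\qquad\text{for }|u|\ge u_0.
\]
The slopes of $b$ are positive and bounded by a number less than $2+2\varepsilon$, and each compact set meets finitely many pieces. So \ref{H:b} and the first bound in \eqref{eq:xi} hold. All breakpoints lie in $6^{-M}\ZZ$ once $M$ is large.

\emph{The drift.} Let $\mathcal C=[-3/2,3/2]$. We have $|F|\le5/6$ on $\mathcal C$, and $|F(u)|\le|u|-2/3$ elsewhere. The score is symmetric, so $PV(u)\le\cosh(1)\cosh F(u)$. Since $\cosh(1)\cosh(5/6)<0.9\cosh(3/2)<3$,
\begin{equation}\label{eq:cosh}
PV\le0.9\,V+3\,\ind_{\mathcal C}.
\end{equation}
Split $\xi_p$ into its mean on the core, its mean on the middle, the remaining oscillation on $(-u_0,u_0)$, and the tail. We bound their contributions to $P\xi_p(u)$ in turn.
\begin{itemize}
\item The first is non-negative. For $u\in\mathcal C$, the window $F(u)+[-1,1]$ contains $[-1/6,1/6]$, so it is at least $\mu/7$ when $M$ is large.
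\item The second has modulus at most $\eta/3$.
\item The oscillation is bounded independently of $j$ and has integral zero on each cell. Fix $j$ so large that its average over any window has modulus at most $\eta/6$. It is a step function with finitely many steps, so its grid averages converge uniformly as $M\to\infty$. For large $M$ they have modulus at most $\eta/3$.
\item The jumps have size at most $2$. By \eqref{eq:u0}, the tail contributes at most $\eta V(u)/3$ in modulus.
\end{itemize}
Together with \eqref{eq:cosh}, these bounds give
\[
P\xi_p\ge\frac\mu7\ind_{\mathcal C}-\eta V\ge\frac\mu{21}(PV-V)+\Big(\frac\mu{210}-\eta\Big)V\ge\frac\mu{21}(PV-V)+\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
We may assume $\varepsilon\le1/8$ and use the process of Lemma \ref{lem:construct}. It has $KL<1+\varepsilon$, and \ref{H:S} holds because the score is symmetric.

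The value of $F$ at a breakpoint is a sum of products of slopes and lengths of pieces. By the first bound in \eqref{eq:xi}, we can therefore write
\[
D_{t+1}=F'(D_t)D_t+c_t,\qquad c_t\in\ZZ[1/6],\quad v_p(c_t)\ge-CV(D_t).
\]
For $q\ge1$ prime to $6$, let $\Omega_q$ be the set of rationals whose reduced denominator has the form $2^m3^nq$. The recursion preserves each $\Omega_q$. These sets are disjoint and countable, so it suffices to find a stationary distribution on each of them.

Start from $D_0=1/q$ and fix $p\in\{2,3\}$. Let $U_t$ be the exponent of $p$ in the denominator of $D_t$. Then $U_{t+1}\le\max\{U_t-\xi_p(D_t),\,CV(D_t)\}$. Enlarge $C$ so that $U_1\le CV(D_0)$. Iterating, as in Loynes's treatment of a queue \cite{loynes}, we obtain
\[
U_t\le\max_{1\le s\le t}\Big(CV(D_{s-1})-\sum_{k=s}^{t-1}\xi_p(D_k)\Big).
\]
Let $g=\xi_p-\beta V$ and $\zeta_k=g(D_k)-Pg(D_{k-1})$. By Lemma \ref{lem:drift}, the variables $V(D_k)$ and the martingale differences $\zeta_k$ are bounded in $L^4$. The second bound in \eqref{eq:xi} gives
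\[
\xi_p(D_k)\ge\eta+\beta\{V(D_k)-V(D_{k-1})\}+\zeta_k.
\]
Consequently
\[
U_t\le\max_{1\le s\le t}\big(R_{s,t}-\eta(t-s)\big),\qquad
R_{s,t}=(C+\beta)V(D_{s-1})-\sum_{k=s}^{t-1}\zeta_k.
\]
Burkholder's inequality gives $\EE[R_{s,t}^4]\le C'(t-s+1)^2$. Hence
\[
\sup_{t\ge1}\PP(U_t>n)\le\sum_{k\ge0}\frac{C'(k+1)^2}{(n+\eta k)^4}\longrightarrow0\qquad\text{as }n\to\infty.
\]
This holds for both primes, and $|D_t|$ is tight by Lemma \ref{lem:drift}. There are finitely many rationals of bounded size and bounded denominator. The laws of $D_t$ are therefore tight on $\Omega_q$ with the discrete topology. Their Ces\`aro averages have a limit point in total variation, and it is a stationary distribution on $\Omega_q$.
\end{proof}

\section{Conclusion and perspectives}\label{sec:end}

The condition $KL<1$ cannot be relaxed in the general theory of Elo ratings. For the standard prediction functions, its role depends on the league. Two players with win/loss scores need no condition on $K$. In a large league, total influences start to grow at $KL=1$, and the ratings are chaotic from $KL=5$ on. Several questions remain open:

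\begin{itemize}
\item \emph{Win/loss scores with exact arithmetic.} Theorem \ref{thm:chaos}(i) covers order $\sqrt N$ rounds. We expect \eqref{eq:chaos} to hold for all later times, but have proved this only with rounding errors, or with continuous scores and large $K$. What is missing is a bound, at arbitrarily small scales, on the probability that $a(D_t)$ is close to $1/2$. Uniqueness of $\pi$ for logistic $b$, win/loss scores, $N\ge3$ and all $K$ is also open.

\item \emph{The critical $K$-factor.} Is there a single value of $KL$ in $[1,5]$ at which macroscopic sensitivity begins? For logistic $b$, is it strictly larger than the threshold of Theorem \ref{thm:influence}?

\item \emph{Small leagues.} The league size required in Theorem \ref{thm:chaos} grows with $K$. We do not know the least $N$ for which win/loss Elo can be chaotic, nor whether merging returns when $N$ is fixed and $K\to\infty$.

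\item \emph{Mean-field limit.} In Theorem \ref{thm:chaos}(i) the number of rounds may stay fixed as $N\to\infty$. The sensitivity is thus present on the time scale of the fixed-$K$ limit proposed in \cite{ct}. It would be interesting to know whether the distribution of ratings in that limit still has a unique, attracting equilibrium.
\end{itemize}

\end{document}
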